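# NORMALIZED RÉNYI CRITERIA OF ORDER BELOW ONE AND THE EXACT RANGE OF A CONVOLUTION INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We extend the normalization theorem of Cruces and Durán from the Rényi orders zero and one to every order $0<r<1$. The independent sources may have arbitrary densities of finite entropy, and the exponent of the normalization must be at least an explicit value. The extension rests on the inequality $\|f_1*f_2\|_r\ge\|f_1\|_r+\|f_2\|_r$, which we prove to hold for all probability densities on $\mathbf R^n$ if and only if $r\le (n-1)/(n+1)$. In this range the resulting exponent, $n(1-r)/r$, is the smallest possible for $n$-dimensional sources. For scalar sources we obtain an exponent below $2/r$, which we do not show to be optimal.

## 1. INTRODUCTION

Blind signal extraction recovers one of several independent sources from their linear mixtures, usually by minimizing a criterion of the output. Cruces and Durán [1] showed that the Rényi entropies of orders $r\in\{0,1\}$ give such criteria when normalized by a function dominated by a $\beta$-norm of the scaled gains, with $\beta\ge1+r$. For other orders, the usual variance normalization may fail to recover the sources [2].

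The theorem in [1] depends on the superadditivity of $e^{\beta h_r}$. For $r>1$ this was proved by Bobkov and Marsiglietti [3], and Li [4] reduced their exponent. For $0<r<1$ it was proved for log-concave densities by Marsiglietti and Melbourne [5], and for $s$-concave densities, in a restricted range of orders, in [6]. Recently, Wu and Li [7] showed that the exponents of [4] and [5] are the best dimension-free ones in their respective classes. The results below order one just cited exclude multimodal sources.

Here we impose no condition on the shape of the densities. We show that no exponent below $n(1-r)/r$ is then possible in dimension $n$, and we determine exactly the orders for which this exponent is valid. Normalized criteria follow for all $0<r<1$ and all $n$.

## 2. SIGNAL MODEL AND NOTATION

Let $S_1,\dots,S_N$ be independent sources with values in $\mathbf R^n$. The setting of [1] is $n=1$. Larger $n$ covers frames of samples and, for $n=2$, complex signals, in which case the gains may also be complex.

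Throughout, $0<r<1$. Each source has a density and a finite Rényi entropy per coordinate,
$$h_r(S)=\frac{r}{n(1-r)}\log\|f_S\|_r,\qquad \|f\|_r=\Big(\int f^r\Big)^{1/r}.\tag{1}$$
Thus $h_r(gS)=h_r(S)+\log|g|$.

The observations are $\mathbf X=\mathbf{AS}$, with $\mathbf A$ an invertible $N\times N$ matrix. For $\mathbf u\ne0$ the output is $Y=\mathbf u^T\mathbf X=\sum_jg_jS_j$, where $\mathbf g=\mathbf A^T\mathbf u$. The $i$th column $\mathbf a_i^-$ of $\mathbf A^{-T}$ extracts $S_i$. We write $\mathbf D=\operatorname{diag}(d_1,\dots,d_N)$ for a nonsingular scaling, and
$$\nu=\frac{1+r}{1-r},\qquad \kappa=\nu-1=\frac{2r}{1-r}.\tag{2}$$

## 3. A SHARP CONVOLUTION INEQUALITY FOR RÉNYI ENTROPIES

**Theorem 1 (Exact range of superadditivity)** *Let $0<r<1$. The inequality*
$$\|f_1*f_2\|_r\ \ge\ \|f_1\|_r\|f_2\|_1+\|f_1\|_1\|f_2\|_r\tag{3}$$
*holds for all nonnegative integrable $f_1,f_2$ on $\mathbf R^n$ if and only if $r\le(n-1)/(n+1)$, that is, $n\ge\nu$.*

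This section proves sufficiency, and Section 5 proves necessity. The plan is to approximate $\|f_1*f_2\|_r$ by the second moment of a vector function of the sum, and then project this function onto each summand, as in Hoeffding's decomposition. The representation is modeled on Szegő's formula for the prediction error, with axially symmetric potentials in place of analytic functions.

### 3.1. Sums in a real dimension

We use Kingman's addition of radii [8]. For real $d>1$, let $\Xi_d$ have density proportional to $(1-\xi^2)^{(d-3)/2}$ on $(-1,1)$. Put $e=(1,0)$ and $e'=(\Xi_d,\sqrt{1-\Xi_d^2})$. The sum of two radii $B_1,B_2$ in dimension $d$ is $|B_1e+B_2e'|$, where $B_1,B_2,\Xi_d$ are independent. For integer $d$, this is the norm of a sum of independent rotation-invariant vectors.

When $B_1^d$ and $B_2^d$ are uniform on $[0,a]$ and $[0,b]$, define
$$T_d(a,b,c)=ab\,\Pr\{|B_1e+B_2e'|^d\le c\}.$$

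**Lemma 1 (Comparison of dimensions)** *$T_d(a,b,c)$ is nonincreasing in $d>1$.*

*Proof:* Put $s_d(\theta)=\int_0^\theta\sin^d\big/\int_0^\pi\sin^d$. We first show that
$$T_d=\min\{bc\,s_d(\theta_1)+ca\,s_d(\theta_2)+ab\,s_d(\theta_3)\}\tag{4}$$
over nonnegative angles with sum $\pi$. On the boundary of this simplex, the minimum is $\min(ab,bc,ca)$. By the law of sines, an interior critical point exists only if $a^{1/d},b^{1/d},c^{1/d}$ are the sides of a triangle, and it then consists of the opposite angles.

The derivative $\partial_aT_d$ is the area, with normalized weight $|y_2|^{d-2}$, of the intersection of two discs of radii $b^{1/d},c^{1/d}$ centered on the first axis at distance $a^{1/d}$. As $a$ grows, it equals successively $\min(b,c)$, then $b\,s_d(\theta_3)+c\,s_d(\theta_2)$ while the triangle exists, and then zero. By stationarity, the middle expression is also the derivative of the critical value. Integrating in $a$, we find that $T_d$ equals the critical value when the triangle exists, and $\min(ab,bc,ca)$ otherwise. Since $T_d$ is nondecreasing in each argument, it never exceeds $\min(ab,bc,ca)$. This proves (4).

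Let $d'>d$ and $\lambda\ge1$, and consider $s_{d'}(\lambda x)-s_d(x)$ on $[0,\pi/(2\lambda)]$. The ratio $\sin^{d'}(\lambda x)/\sin^dx$ starts at zero and is unimodal, because $\tan(\lambda x)/\tan x$ is nondecreasing. So the difference decreases, then increases, and possibly decreases again to a nonnegative final value. It is therefore negative before any interior zero. For $\lambda=1$ the ratio is increasing, which gives $s_{d'}\le s_d$ on $[0,\pi/2]$.

Take optimal angles for $d$. If all are at most $\pi/2$, or one equals $\pi$, use the same angles for $d'$. Otherwise we may assume $0<x=\theta_1+\theta_2<\pi/2$. Choose $\lambda\ge1$ with $s_{d'}(\lambda x)=s_d(x)$, and use $(\lambda\theta_1,\lambda\theta_2,\pi-\lambda x)$. In either case no term of (4) increases. $\square$

### 3.2. A class of curves preserved by convolution

From now on $d=\nu$, and
$$c_\kappa=\kappa\int_0^\pi\sin^\kappa\theta\,d\theta,\qquad d\mu(\rho)=c_\kappa^{-1}\rho^\kappa d\rho\quad(\rho\ge0).$$
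Let $\omega,\zeta$ be smooth functions of $(t,\rho)\in(0,\infty)\times[-L,L]$, even in $\rho$. We call the pair *admissible on $[0,L]$* if the following conditions hold.

(i) Both $\omega$ and $J=\omega-\kappa t\omega_t$ are positive. For each $\rho$, the function $v=t\omega^{-\kappa}$ tends to $0$ as $t\to0$ and to $1$ as $t\to\infty$.

(ii) We have
$$\zeta_t+\nu\omega+\rho\omega_\rho=0,\qquad \frac{\zeta_\rho}{\rho}\ge\omega_t+\kappa t\,\frac{\omega_t^2+\omega_\rho^2}{J}.\tag{5}$$

(iii) As $t\to0$, $(\rho\omega,\zeta)$ converges almost everywhere and in $L^1(\mu)$ to a curve $z^0=(p^0,\eta^0)$, called the *trace*.

Adding a constant to $\zeta$ preserves admissibility.

**Lemma 2 (Potential bound)** *Every trace satisfies $\int_0^L|z^0|^{-\kappa}d\mu\le1$.*

*Proof:* Put $z=(p,\eta)=(\rho\omega,\zeta+\kappa t\omega)$ and $\psi=\rho^\nu/\nu$. Since $v_t=\omega^{-\nu}J>0$, we may use $(v,\psi)$ as coordinates for $\rho>0$, with
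$$\partial_v=\omega^\nu J^{-1}\partial_t,\qquad \rho^\kappa\partial_\psi=\partial_\rho+\kappa t\omega_\rho J^{-1}\partial_t.$$
Substitution gives $\eta_v+p^\kappa p_\psi=\omega^\nu J^{-1}(\zeta_t+\nu\omega+\rho\omega_\rho)$. When this vanishes, $p^\kappa\eta_\psi-p_v$ is $\rho\omega^\kappa$ times the difference of the two sides of the inequality in (5). Hence (5) is equivalent to
$$\eta_v=-p^\kappa p_\psi,\qquad p^\kappa\eta_\psi\ge p_v.\tag{6}$$

Write $z=|z|(\sin\theta,-\cos\theta)$, $\Phi=|z|^{-\kappa}$ and $\sigma=\kappa\int_0^\theta\sin^\kappa\in[0,c_\kappa]$. Then $\sigma_p=p^\kappa\Phi_\eta$, $\sigma_\eta=-p^\kappa\Phi_p$ and $\Phi_p<0$. Thus
$$\Phi_v+\sigma_\psi=\Phi_\eta(\eta_v+p^\kappa p_\psi)-\Phi_p(p^\kappa\eta_\psi-p_v)\ge0.$$
Integration over $[v_0,v_1]\times[\epsilon,L^\nu/\nu]$ gives
$$\int\Phi(v_0,\psi)\,d\psi\le c_\kappa+\int\Phi(v_1,\psi)\,d\psi.$$
The last integral tends to zero as $v_1\uparrow1$, because $\Phi\le p^{-\kappa}\le1/(t\rho^\kappa)$ and $t\uparrow\infty$. As $v_0\downarrow0$, we have $z\to z^0$ almost everywhere. Apply Fatou's lemma and let $\epsilon\to0$. $\square$

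**Lemma 3 (Averaging)** *Let $z^0$ be a trace on $[0,L]$. Let $B\in[0,\ell]$, $\ell<L$, have a nonincreasing step density with respect to $\mu$, and put $Z=\rho e+Be'$. Then*
$$\bar z(\rho)=\Big(E\Big[p^0(|Z|)\frac{Z\cdot e}{|Z|}\Big],\ E\,\eta^0(|Z|)\Big)$$
*is a trace on $[0,L-\ell]$.*

*Proof:* The law of $B$ is a mixture of normalized restrictions of $\mu$ to intervals $[0,b]$. With $b$ drawn from the mixing law, define
$$K_0\varphi(\rho)=E\varphi(|Z|),\qquad K\varphi(\rho)=E\varphi\Big(\sqrt{\rho^2+b^2+2\rho b\,\Xi_{\nu+2}}\Big).$$
For smooth even $\varphi$ we claim
$$\begin{gathered}E[\varphi(|Z|)Z\cdot e]=\rho K\varphi,\qquad (K_0\varphi)'=\rho K(\varphi'/\rho),\\ K_0(\nu\varphi+\rho\varphi')=\nu K\varphi+\rho(K\varphi)'.\end{gathered}\tag{7}$$
It suffices to treat fixed $b$ and $\varphi(s)=\Psi'(s^2)$ with $\Psi$ a polynomial. Checking on monomials gives
$$\nu E[\Xi_\nu G(\Xi_\nu)]=EG'(\Xi_{\nu+2}),\qquad \nu EG(\Xi_\nu)=E[\nu G(\Xi_{\nu+2})+\Xi_{\nu+2}G'(\Xi_{\nu+2})].$$
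The vector $Be'$ has density proportional to $y_2^{\nu-2}$ on the upper half-disc of radius $b$. By the divergence theorem with this weight,
$$E[\varphi(|Z|)Z\cdot e]=\frac{\nu}{2b}E[\Xi_\nu\Psi(\rho^2+b^2+2\rho b\,\Xi_\nu)]=\rho K\varphi.$$
Applying this to $\varphi'/\rho$ gives the second identity. For the third, put $G(\xi)=\Psi'(\rho^2+b^2+2\rho b\xi)$ and apply the divergence theorem to $\varphi(|Z|)Z$:
$$K_0(\nu\varphi+\rho\varphi')=\frac\nu bE[(b+\rho\Xi_\nu)G(\Xi_\nu)]=E\Big[\nu G(\Xi_{\nu+2})+\Big(\Xi_{\nu+2}+\frac\rho b\Big)G'(\Xi_{\nu+2})\Big].$$
The right side is $\nu K\varphi+\rho(K\varphi)'$.

Now set $\bar\omega=K\omega$ and $\bar\zeta=K_0\zeta$. Then $\bar J=KJ$ and $\bar v^{-1/\kappa}=K(v^{-1/\kappa})$, so (i) follows by monotone convergence. The equation in (5) follows from (7). The inequality follows from (7), the bound $|\bar\omega_\rho|\le K|\omega_\rho|$, and Jensen's inequality for the convex function $(x^2+y^2)/J$.

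Finally, $|Z|$ has a density with respect to $\mu$ that is bounded uniformly in $\rho$. So (7) turns the $L^1$ convergence in (iii) into uniform convergence of $(\rho\bar\omega,\bar\zeta)$ to $\bar z$. $\square$

### 3.3. Curves of prescribed modulus

**Lemma 4 (Realization)** *Let $R$ be a positive nondecreasing step function on $[0,L']$ with $\int_0^{L'}R^{-\kappa}d\mu=1$. For every $L<L'$ there is a trace on $[0,L]$ with $|z^0|=R$ almost everywhere.*

The construction adapts the concentric arcs with which Snipes and Ward [9] prescribe planar harmonic measure. We work in the half-plane of points $z=(p,\eta)$ with $p\ge0$, whose boundary we call the axis. Put
$$\mathcal L_\kappa=\partial_p^2+\partial_\eta^2+(\kappa/p)\partial_p.$$
The diffusion generated by $\frac12\mathcal L_\kappa$ consists of a Bessel process of dimension $\nu$ and an independent Brownian motion. Its distance to any point of the axis is a Bessel process of dimension $\kappa+2>2$. Off the axis, its law is locally equivalent to that of planar Brownian motion. Hence it is transient, points are polar, and all points of a nondegenerate circular arc centered at the origin are regular for that arc.

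We use the following classical properties of its harmonic functions [10, 11], valid for every $\kappa>0$.

- They are real-analytic solutions of $\mathcal L_\kappa V=0$, even in $p$, also across the axis.
- They obey the strong maximum principle and are preserved by the Kelvin transform $V\mapsto|z|^{-\kappa}V(z/|z|^2)$.
- The even homogeneous polynomial solutions of degree $k$ are the multiples of $|z|^kC_k^{\kappa/2}(\cos\theta)$. The Gegenbauer factor changes sign $k$ times on $(0,\pi)$.

*Proof:* Let $R_1<\dots<R_m$ be the values of $R$, taken on intervals of $\mu$-measures $\mu_1,\dots,\mu_m>0$.

*Step 1: choice of the arcs.* Let $\Gamma_1=\{|z|\le R_1\}$. For $j\ge2$, let $\Gamma_j$ be the closed arc of $\{|z|=R_j\}$ that starts at $(0,R_j)$ and has angle $\vartheta_j\in[0,\pi]$. We omit it when $\vartheta_j=0$.

Let $V(z)$ be the probability of hitting $\Gamma=\bigcup_j\Gamma_j$ from $z$. It is continuous, harmonic off $\Gamma$, and at most $(R_m/|z|)^\kappa$. Its mean on $|z|=s$, with weight $\sin^\kappa\theta$, is affine in $s^{-\kappa}$ between consecutive radii. Hence this mean is
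$$\bar V(s)=\sum_jM_j\max(s,R_j)^{-\kappa},\qquad\text{with}\quad\sum_jM_jR_j^{-\kappa}=1.\tag{8}$$
Here $M_j=0$ if $\vartheta_j=0$. The $M_j$ are continuous in the angles, since almost every path stays at a positive distance from the endpoints of the arcs.

Enlarging $\Gamma_i$ does not increase $M_j$ for $j\ne i$, $j\ge2$. Indeed, near $|z|=R_j$ the increment of $V$ is nonnegative, zero on $\Gamma_j$ and harmonic elsewhere. It is therefore subharmonic there, and its mean is convex in $s^{-\kappa}$.

Maximize $\sum\vartheta_j$ on the nonempty compact set where $M_j\le\mu_j$ for all $j\ge2$. If some $\vartheta_i=\pi$, then $M_j=0$ for $j<i$, and (8) gives $1\le\sum_{j\ge i}\mu_jR_j^{-\kappa}<1$. So every arc can be enlarged, and maximality forces $M_j=\mu_j$ for $j\ge2$. By (8), also $M_1=\mu_1$.

*Step 2: critical points.* Put $v=1-V$ and $q=v_p/p$ on the connected set $\Omega=\{p\ge0\}\setminus\Gamma$. Then $0<v<1$. The Kelvin transform gives
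$$V=M|z|^{-\kappa}+O(|z|^{-\kappa-1}),\qquad M=\sum_j\mu_j,$$
with the corresponding expansions of the derivatives. In particular $q>0$ for large $|z|$.

Let $z_*$ be a critical point of $v$, with value $c$. By the maximum principle, every component of $\{v>c\}$ is unbounded, so this set is connected. Every component of $\{v<c\}$ contains some $\Gamma_j$, and so meets the axis. Consequently, no Jordan curve in $\{v>c,\ p>0\}\cup\{z_*\}$ encloses a point where $v<c$.

This excludes three rays from $z_*$, pointing into $p>0$, on which the leading Taylor term of $v-c$ has signs $+,-,+$. Off the axis that term is a planar harmonic polynomial of degree at least two, so there are no critical points there. On the axis, only degree two with signs $-,+,-$ remains. Thus *all critical points are nondegenerate saddles on the axis, with $q>0$.*

The form $d\psi=p^\kappa(v_p\,d\eta-v_\eta\,dp)$ is closed, and $\Omega$ is simply connected. Normalize $\psi=0$ on the lower axis $\{p=0,\eta<-R_1\}$. By (8), on the part of the upper axis between $R_j$ and $R_{j+1}$ (with $R_{m+1}=\infty$),
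$$\psi=\psi_j:=c_\kappa(\mu_1+\dots+\mu_j).$$
Put $\psi_0=0$. Off the axis, $(v,\psi)$ are local coordinates, and
$$\eta_v=-p^\kappa p_\psi,\qquad p^\kappa\eta_\psi=p_v=pq/|\nabla v|^2.\tag{9}$$

*Step 3: a gradient inequality.* We claim that
$$|\nabla v|^2+\kappa vq>0\quad\text{in }\Omega.\tag{10}$$
Where $q\ge0$, this follows from Step 2. On the bounded set $O=\{q<0\}$ we must show that $Q=v+|\nabla v|^2/(\kappa q)$ is negative.

By (9), $(p^{-\kappa}p_v)_v+(p^\kappa p_\psi)_\psi=0$. This equation is invariant under translation in $v$ and under $p\mapsto\lambda^{1/\kappa}p(\lambda v,\psi)$. Hence both $\xi=p_v$ and $\xi=vp_v+p/\kappa=Qp_v$ solve
$$(p^{-\kappa}\xi)_{vv}+(p^\kappa\xi)_{\psi\psi}=0.$$
Subtract $Q$ times the first equation from the second, and use $p_v=p/(\kappa(Q-v))$. This gives
$$p^{-2}\big[(p^2Q_v)_v+(p^{2\kappa+2}Q_\psi)_\psi\big]=\frac{2(Q_v^2+p^{2\kappa}Q_\psi^2)}{Q-v}.$$
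The gradients of $v$ and $\psi$ are orthogonal, and $|\nabla\psi|=p^\kappa|\nabla v|$. Multiplication by $|\nabla v|^2$ therefore yields
$$\mathcal L_{\kappa+2}Q=\frac{2|\nabla Q|^2}{Q-v},\tag{11}$$
which holds on all of $O$ by continuity.

By (11), at a critical point of $Q$ its first nonconstant Taylor term is annihilated by the Laplacian, or by $\mathcal L_{\kappa+2}$ if the point is on the axis. That term changes sign. So $Q$ has no local maximum on a component of $O$ unless it is constant there.

At boundary points of $O$ in $\Omega$ we have $q=0$ and $\nabla v\ne0$, so $Q\to-\infty$. Every component has such a boundary point, so $Q$ is constant on none. At $\Gamma$ we have $\limsup Q\le0$, since $Q\le v$. If $Q\ge0$ somewhere, it would therefore attain a maximum in $O$. This proves (10).

*Step 4: global coordinates.* The function $\psi$ is constant on gradient lines of $v$. An ascending line in $p>0$ cannot converge to a saddle, near which $\dot p=pq>0$, so it goes to infinity. On large semicircles $\psi$ increases strictly from $0$ to $\psi_m$. Hence these lines correspond bijectively to the values $\psi\in(0,\psi_m)$.

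Along each line $p\to\infty$, because $\psi=M\sigma(\theta)+o(1)$ at infinity. In the descending direction, either $v\to0$ or the line tends to a saddle. In both cases $vp^\kappa\to0$.

Define $\rho=(\nu\psi)^{1/\nu}$, $\omega=p/\rho$ and $t=v\omega^\kappa$. Along a line, (9) and (10) give
$$\frac{dt}{dv}=\omega^\kappa\Big(1+\frac{\kappa vq}{|\nabla v|^2}\Big)>0.\tag{12}$$
So $(t,\rho)$ maps $\Omega\cap\{p>0\}$ diffeomorphically onto $(0,\infty)\times(0,L')$.

The lower axis contains no saddle, since the line leaving it would have $\psi=0$. Near this axis,
$$\psi=p^\nu\int_0^1s^\kappa|v_\eta(sp,\eta)|\,ds.$$
Thus $\omega$ is smooth, even and positive there, and (12) persists. On the lower axis, $t=v|v_\eta|^{-\kappa/\nu}$ increases to infinity. Its infimum is zero, since otherwise $|v_\eta|\le Cv$ would prevent $v$ from vanishing at $\Gamma_1$. The coordinates therefore extend smoothly across $\rho=0$ for all $t>0$.

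With $\zeta=\eta-\kappa t\omega$, condition (i) follows from (12), and (ii) from (9) and (6).

*Step 5: the trace.* The region $t\le1$, $\rho\le L$ lies in a bounded set $\{v\le c\}$ with $c<1$. On it,
$$\iint|z_v|^2dv\,d\psi=\iint p^\kappa dp\,d\eta<\infty.$$
So almost every line has a limit $z^0$ as $t\to0$, and the convergence is bounded. Also $t\omega=tp/\rho\to0$ in $L^1(\mu)$, which proves (iii). Lines leaving saddles have $\psi\in\{\psi_j\}$, so $z^0\in\partial\Gamma$ almost everywhere.

For small regular values $\epsilon$, each component of $\{v=\epsilon\}$ lies close to a single $\Gamma_j$. By the maximum principle it is not a closed loop in $p>0$. It is thus an arc with both ends on the axis, where $\psi\in\{\psi_{j-1},\psi_j\}$, and $\psi$ is monotone along it. A line ending on $\Gamma_j$ therefore has $\psi\in[\psi_{j-1},\psi_j]$. Since $d\mu=d\psi/c_\kappa$, this gives $|z^0|=R$ almost everywhere. $\square$

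### 3.4. Proof of sufficiency in Theorem 1

Let $n\ge\nu$. Symmetric decreasing rearrangement preserves the right side of (3) and, for $0<r<1$, does not increase the left side [12]. By monotone convergence and homogeneity, we may assume that $f_1,f_2$ are radial nonincreasing step densities of compact support. Let $S_1,S_2$ be independent with these densities.

Define $\varrho(x)$ by requiring that $\mu([0,\varrho(x)])$ be the volume of the ball of radius $|x|$ in $\mathbf R^n$. Then $B_i=\varrho(S_i)$ has a nonincreasing step density $\tilde f_i$ with respect to $\mu$. Its support is an interval $[0,\ell_i]$, and $\int\tilde f_i^{\,r}d\mu=\int f_i^r$.

Let $f\ge f_1*f_2$ be a radial nonincreasing step function whose support is a ball strictly larger than that of $f_1*f_2$. We can take $\|f\|_r$ arbitrarily close to $\|f_1*f_2\|_r$. On the support of $f$, define
$$R(\varrho(x))^2=(f(x)/\|f\|_r)^{r-1}.$$
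By (2), $R$ satisfies the hypothesis of Lemma 4 on an interval $[0,L']$.

Put $Z=B_1e+B_2e'$ in dimension $\nu$. By Lemma 1 and mixing, $|Z|$ is stochastically smaller than $\varrho(S_1+S_2)$. Hence $L=\ell_1+\ell_2<L'$, and
$$\|f\|_r\ge E\,R(\varrho(S_1+S_2))^2\ge E\,R(|Z|)^2.\tag{13}$$

Take the trace of Lemma 4, and subtract a constant from $\eta^0$ so that $E\eta^0(|Z|)=0$. The random vector
$$P=\big(p^0(|Z|)Z/|Z|,\ \eta^0(|Z|)\big)\in\mathbf R^3$$
then satisfies $E|P|^2\le ER(|Z|)^2$.

Let $\bar z_i=(\bar p_i,\bar\eta_i)$ be the trace on $[0,\ell_i]$ obtained from Lemma 3 by averaging over the other radius. Put
$$P_1=(\bar p_1(B_1)e,\bar\eta_1(B_1)),\qquad P_2=(\bar p_2(B_2)e',\bar\eta_2(B_2)).$$
Conditioning on $B_i$ gives $E[P\cdot P_i]=E|P_i|^2$. Independence, together with $E\Xi_\nu=E\bar\eta_i(B_i)=0$, gives $E[P_1\cdot P_2]=0$. Expanding $E|P-P_1-P_2|^2\ge0$, we obtain
$$E|P|^2\ge E|P_1|^2+E|P_2|^2.\tag{14}$$
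Finally, Hölder's inequality and Lemma 2 give
$$\int\tilde f_i^{\,r}d\mu\le(E|P_i|^2)^r\Big(\int_0^{\ell_i}|\bar z_i|^{-\kappa}d\mu\Big)^{1-r}\le(E|P_i|^2)^r.$$
With (13) and (14), this yields $\|f\|_r\ge\|f_1\|_r+\|f_2\|_r$, and (3) follows. $\square$

## 4. NORMALIZED MINIMUM RÉNYI ENTROPY CRITERIA

For any $n\ge1$ and $0<r<1$, define
$$k=\Big\lceil\frac{1+r}{n(1-r)}\Big\rceil,\qquad \beta_n(r)=\frac{nk(1-r)}{r}.\tag{15}$$

**Lemma 5 (Lower bound for the output entropy)** *For $\beta\ge\beta_n(r)$,*
$$e^{\beta h_r(Y)}\ge\sum_j|g_j|^\beta e^{\beta h_r(S_j)}.\tag{16}$$
*If $\beta>\beta_n(r)$ or $n=1$, the inequality is strict whenever at least two gains are nonzero.*

*Proof:* Since $nk\ge\nu$, Theorem 1 applies to the $k$th tensor powers of two densities. It gives
$$\|f_1*f_2\|_r^k\ge\|f_1\|_r^k+\|f_2\|_r^k.\tag{17}$$
By (1) and induction, this proves (16) for $\beta=\beta_n(r)$. The case $\beta>\beta_n(r)$ follows because the $\beta$-norm of a vector decreases with $\beta$, strictly so if two entries are nonzero.

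It remains to exclude equality in (17), with finite norms, when $n=1$. Here $k\ge2$. Equality would survive rearrangement, so assume that $f_1,f_2$ are even and nonincreasing in $|x|$. Put
$$w=(f_1*f_2/\|f_1*f_2\|_r)^{r-1},\qquad w_1=(f_1/\|f_1\|_r)^{r-1}.$$
For $\phi=(1+\epsilon\chi)f_1^{\otimes k}$, with $\chi$ bounded and $|\epsilon|$ small, Hölder's inequality and (3) give
$$\int\phi\,(w*f_2)^{\otimes k}\ge\|\phi*f_2^{\otimes k}\|_r\ge\|\phi\|_r+\|f_2\|_r^k\|\phi\|_1,$$
with equality at $\epsilon=0$. Differentiating, we get $(w*f_2)^{\otimes k}=w_1^{\otimes k}+\|f_2\|_r^k$ almost everywhere on $\{f_1>0\}^k$.

The right side is a product function only if $w_1$ is constant. Thus $f_1$ is uniform on an interval, on which $w*f_2$ is constant. By symmetry $f_2$ is uniform too. But then $w$ is nondecreasing in $|x|$ and unbounded at the ends of the support of $f_1*f_2$, so $w*f_2$ is not constant on that interval. $\square$

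**Theorem 2 (Normalization)** *Let $0<r<1$, and let the sources be independent, with densities on $\mathbf R^n$ and finite entropies $h_r$. If $\beta\ge\beta_n(r)$ and $0\le F(\mathbf u,\mathbf X)\le\|\mathbf{Dg}\|_\beta$, then*
$$h_r(Y)-\log F(\mathbf u,\mathbf X)\ \ge\ \sum_{j=1}^N\left|\frac{g_jd_j}{\|\mathbf{Dg}\|_\beta}\right|^\beta h_r(d_j^{-1}S_j).\tag{18}$$
*If $r\le(n-1)/(n+1)$, then $\beta_n(r)=n(1-r)/r$, and the statement fails for every smaller positive $\beta$. If $r>(n-1)/(n+1)$, it fails for every $0<\beta\le n(1-r)/r$.*

*Proof:* We argue as in [1]. The weights $\lambda_j=|g_jd_j|^\beta/\|\mathbf{Dg}\|_\beta^\beta$ sum to one, and (16) reads
$$h_r(Y)-\log\|\mathbf{Dg}\|_\beta\ge\frac1\beta\log\sum_j\lambda_je^{\beta h_r(d_j^{-1}S_j)}.$$
Concavity of the logarithm gives (18). The two negative assertions are proved in Section 5. $\square$

**Corollary 1 (Normalized minimum Rényi entropy criterion)** *Assume the hypotheses of (18) for all $\mathbf u\ne0$. Suppose that $F(\mathbf a_i^-,\mathbf X)=|d_i|$ for an index $i$ minimizing $h_r(d_i^{-1}S_i)$. Then $\mathbf a_i^-$ is a global minimizer of $h_r(Y)-\log F(\mathbf u,\mathbf X)$. If $n=1$ or $\beta>\beta_n(r)$, every global minimizer extracts a source of minimum scaled entropy.*

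*Proof:* The right side of (18) is at least $h_r(d_i^{-1}S_i)$, which is the value of the criterion at $\mathbf a_i^-$. The last assertion follows from the strictness in Lemma 5. $\square$

For scalar sources, $1+1/r\le\beta_1(r)<2/r$, with equality on the left at $r=\frac13,\frac12,\frac35,\dots$ As $r\to1$, the exponent tends to the value $2$ of [1].

Table 1 pairs the cumulant normalizations of [1] with orders below one. We take $d_j=F(\mathbf a_j^-,\mathbf X)$, assumed finite and nonzero. The bound on $F$ then follows from the additivity of cumulants.

**Table 1.** Normalizations at the exponent $\beta=\beta_n(r)$.

| Sources | $r$ | $\beta$ | $F(\mathbf u,\mathbf X)$ |
|---|---|---|---|
| real | $1/2$ | $3$ | $\lvert Cum_3(Y)\rvert^{1/3}$ |
| real | $2/(\beta+2)$ | $4,5,\dots$ | $\lvert Cum_\beta(Y)\rvert^{1/\beta}$ |
| complex | $1/3$ | $4$ (optimal) | $\lvert Cum(Y,Y,Y^*,Y^*)\rvert^{1/4}$ |

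## 5. EXAMPLES

Sparse sources provide the negative parts of both theorems. Fix an integer $j\ge2$ with $j\kappa>n$. For $\Lambda\ge1$, put
$$w(x)=1+|x|^2+\Lambda^{2-2j}|x|^{2j},\qquad \phi=w^{-(\nu+1)/2}.$$
The quantities
$$I=\int\phi^r=\int w\phi,\qquad W=\int w\,(\phi*\phi),\qquad m_i=\int|x|^{2i}\phi\quad(0\le i\le j)$$
are finite.

Let $\chi_s$ be the uniform density on the ball of radius $s$, and let $f=\chi_s+\epsilon\phi$. As $s\to0$, the integrals of $\chi_s^r$ and $(\chi_s*\chi_s)^r$ tend to zero, while $\int w\,(\chi_s*\phi)\to I$. Hölder's inequality gives $\|G\|_r\le\|\phi\|_rI^{-1}\int wG$ for every $G\ge0$. Applying it to $G=2\epsilon\chi_s*\phi+\epsilon^2\phi*\phi$, and using $(a+b)^r\le a^r+b^r$, we obtain
$$\limsup_{s\to0}\frac{\|f*f\|_r}{2\|f\|_r\|f\|_1}\le\frac{1+\epsilon W/(2I)}{1+\epsilon m_0}.\tag{19}$$
For all $n$ and $r$, the right side tends to one as $\epsilon\to0$.

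Now suppose $n<\nu$. Expanding $w(x+y)-w(x)-w(y)$ and using rotation invariance gives
$$W-2Im_0=-m_0^2+\Lambda^{2-2j}\sum_{i=1}^{j-1}C_i\,m_im_{j-i},$$
with constants $C_i$ independent of $\Lambda$.

Choose $\gamma$ with $n+1<\gamma<\min(\nu+1,n+2)$. We have $\phi\le|x|^{-\gamma}$ for $|x|\le\Lambda$, and $\phi\le\Lambda^{-\gamma}(|x|/\Lambda)^{-j(\nu+1)}$ for $|x|>\Lambda$. Hence $m_i=O(\Lambda^{2i+n-\gamma})$ for $1\le i<j$, and
$$W-2Im_0=-m_0^2+O(\Lambda^{2+2n-2\gamma}).$$
The error tends to zero, while $m_0$ increases with $\Lambda$. So for large $\Lambda$ the right side of (19) is less than one. This proves necessity in Theorem 1.

Finally, take two sources with density $f/\|f\|_1$, together with $\mathbf A=\mathbf D=\mathbf I$, $F=\|\mathbf u\|_\beta$ and $\mathbf u=(1,1)^T$. Then (18) becomes
$$\frac{\|f*f\|_r}{\|f\|_r\|f\|_1}\ge2^{\,n(1-r)/(r\beta)}.$$
By (19), this fails for suitable $f$ whenever $\beta<n(1-r)/r$. When $n<\nu$, it also fails at $\beta=n(1-r)/r$. This completes the proof of Theorem 2.

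## 6. CONCLUSIONS

The normalized criteria of [1] extend to all orders $0<r<1$, for sources of finite entropy and arbitrary shape, when $\beta\ge\beta_n(r)$. The exponent $n(1-r)/r$ can never be lowered, and it is valid exactly when $r\le(n-1)/(n+1)$. Above this threshold, which includes the scalar case, we have shown only that the best exponent lies in $(n(1-r)/r,\ \beta_n(r)]$. Its value there is not determined here.
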